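# Adaptive minimax deconvolution of distribution functions in growing dimension: the limits of the harmonic-mean rate, and a sharp consistency threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the minimax risk of deconvolving a $d$-variate distribution function depends jointly on $d$ and the sample size $n$. The loss is the Kolmogorov distance, the signal has anisotropic Nikol'skii regularity $\alpha_j$, and the errors have independent, ordinary smooth coordinates of orders $\beta_j$. Uniformly consistent estimation is possible if and only if $\sum_{j\le d}(\log n)^{-2-\alpha_j/(\alpha_j+2\beta_j-1)}\to0$. For Laplace errors and bounded marginal densities this means $d=o((\log n)^{9/4})$, and the risk has the exact order $\min\{1,d^{4/3}/\log^3n\}$ whenever $d\ge\log^2n$. For all smaller $d$ we find the logarithm of the risk up to constants. The harmonic-mean exponent of the fixed-dimensional theory is correct for $d=o(\sqrt{\log n})$, and too pessimistic by an unbounded factor when $d/\sqrt{\log n}\to\infty$ and $d\le\log^2n$. The estimator for large $d$ is built by analytic continuation and adapts to the smoothness vector without loss.

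## 1. Introduction

Suppose that we observe
$$
\mathbf Y_i=\mathbf X_i+\boldsymbol\varepsilon_i\in\mathbb R^d,\qquad i=1,\dots,n,
$$
where all the vectors on the right are independent, the $\mathbf X_i$ have an unknown distribution function $F$, and the $\boldsymbol\varepsilon_i$ have a known common law. Without noise, the empirical distribution function has uniform error $O(\sqrt{d/n})$, so the dimension may be almost as large as the sample. We ask how much of this survives measurement error.

Scricciolo (2026) studies the problem in fixed dimension, for anisotropic Nikol'skii signals and ordinary smooth errors. That paper puts forward a rate whose exponent is given by a harmonic mean over the coordinates. The exponent is of order $1/d$, which is presented there as the curse of dimensionality. A rate $n^{-c/d}$ suggests that nothing can be learned once $d$ is much larger than $\log n$. We show that the true limit is different, and we locate it. The results are as follows.

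(i) *A sharp threshold.* For arbitrary anisotropy, consistent estimation is possible exactly when
$$
\sum_{j=1}^d(\log n)^{-2-\frac{\alpha_j}{\alpha_j+2\beta_j-1}}\longrightarrow0. \tag{1}
$$
In particular, dimension $\log^2n$ is always feasible and dimension $\log^3n$ never is. No independence or sparsity of the signal is assumed.

(ii) *The exact order of the risk.* In the isotropic case we find the risk up to constant factors for every $d\ge\log^2n$.

(iii) *The range of the harmonic-mean rate.* It describes the risk up to $d\approx\sqrt{\log n}$. A second regime lies between $\sqrt{\log n}$ and $\log^2n$.

(iv) *Adaptation.* The results in (i) and (ii) are attained without knowledge of $\boldsymbol\alpha$.

Univariate distribution function deconvolution was studied by Fan (1991), Hall and Lahiri (2008), Dattner, Goldenshluger and Juditsky (2011), and Dedecker, Fischer and Michel (2015). Comte and Lacour (2013) treat anisotropic densities in fixed dimension.

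The closest high-dimensional results concern noisy population recovery, where one estimates the probability of a point of $\{0,1\}^d$ from samples with flipped bits. De, O'Donnell and Servedio (2017) and Polyanskiy, Suresh and Wu (2017) showed that fixed accuracy requires $\exp(\Theta(d^{1/3}))$ samples. Chen et al. (2025) obtain a square-root exponent for a continuous recovery problem with Fourier measurements. From the population recovery papers, and from Moitra and Saks (2013), we take the idea of continuing a generating function analytically.

The new difficulty is that a real coordinate can lie arbitrarily close to the boundary of the orthant. Near the threshold (1), about $\log^2n$ coordinates may lie within one optimal bandwidth of it. The usual bound on the kernel bias then diverges, and the smoothing has to be made part of the analytic continuation.

Section 2 gives the assumptions and this smoothing. Section 3 defines the estimator. Sections 4 and 5 state the upper and lower bounds, and Section 6 draws the consequences. Section 7 treats adaptation, and Section 8 makes a comparison with Wasserstein loss. The proofs are in the Supplement.

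### 1.1. Notation

We fix an integer $A\ge2$ and a radius $L\ge1$. The constants $c,C>0$, and those implicit in $\asymp$, depend only on $A$ and $L$, and **never on $d$**. All statements hold for $n\ge n_0(A,L)$. We write
$$
k=\log n,\qquad b_j=2\beta_j-1,\qquad \gamma_j=\frac{b_j}{\alpha_j+b_j},
$$
and assume $1/A\le\alpha_j,b_j\le A$. The Fourier transform is $\hat f(t)=\int e^{\mathrm itx}f(x)\,dx$. The elementary symmetric polynomial of degree $i$ is $e_i$.

## 2. Assumptions and smoothing

### 2.1. The noise

The coordinates $\varepsilon_j$ of the error are independent, with densities $g_j$ and characteristic functions $\varphi_j$.

**(E1)** $g_j\le A$ and $\mathsf E|\varepsilon_j|\le A$.

**(E2)** $A^{-1}(1+|t|)^{-\beta_j}\le|\varphi_j(t)|\le A(1+|t|)^{-\beta_j}$ for all $t$.

**(E3)** On $\{|x|\ge A\}$, the density $g_j$ has $\lceil\beta_j\rceil$ continuous derivatives, each bounded in modulus by $Ag_j$. Moreover $g_j(A)\ge e^{-A^2}$.

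Condition (E3) is used only for lower bounds. For large enough $A$, the conditions cover Laplace errors ($\beta=2$), gamma errors of shape $\beta\ge1$, and errors with $\varphi(t)=(1+t^2)^{-\beta/2}$, $\beta>1$.

### 2.2. The signal

Let $m_j=\lceil\alpha_j\rceil-1$. As in Scricciolo (2026), the Nikol'skii class $\mathcal N_1^d(\boldsymbol\alpha,L)$ consists of the densities $f$ such that, for all $j$ and $\delta$,
$$
\max_{i\le m_j}\|\partial_j^if\|_1\le L,\qquad \|\partial_j^{m_j}f(\cdot+\delta\mathbf e_j)-\partial_j^{m_j}f\|_1\le L|\delta|^{\alpha_j-m_j}.
$$
Our upper bounds hold on a larger class.

**Definition 2.1** (Hölder class of laws). The law of $\mathbf X$ belongs to $\mathcal H^d(\boldsymbol\alpha,L)$ if, for every $j$ and every $[0,1]$-valued Borel function $\Xi$ of the other coordinates, the function
$$
G(t)=\mathsf E\big[\Xi(\mathbf X_{-j})\mathbf 1\{X_j\le t\}\big]
$$
has $m_j$ derivatives and $|G^{(m_j)}(t+\delta)-G^{(m_j)}(t)|\le L|\delta|^{\alpha_j-m_j}$.

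We have $\mathcal N_1^d\subset\mathcal H^d$, because $G^{(m_j)}(t)=\int\Xi\,\mathbf 1\{x_j\le t\}\,\partial_j^{m_j}f$. When all $\alpha_j=1$, the class $\mathcal H^d$ is the set of all laws whose marginal densities are bounded by $L$. It then contains every copula.

Since $0\le G\le1$, Taylor's formula bounds the derivatives of $G$ of order at most $m_j$ by $C$. In particular,
$$
\mathsf P(t\le X_j\le t+\delta)\le C\delta^{1/A},\qquad 0\le\delta\le1. \tag{2}
$$

From now on $\mathcal C$ is any class with $\mathcal N_1^d(\boldsymbol\alpha,L)\subset\mathcal C\subset\mathcal H^d(\boldsymbol\alpha,L)$, and
$$
R_{n,d}=\inf_{\widehat F}\ \sup_{\mathcal C}\ \mathsf E\|\widehat F-F\|_\infty .
$$

**Remark 1.** Scricciolo (2026) uses the unweighted $L^1(\mathbb R^d)$ loss. For $d\ge2$, that distance is infinite between two distribution functions with different $(d-1)$-dimensional marginals. Indeed, their difference has a nonzero limit along a family of parallel half-lines of positive measure. We therefore use the supremum norm, which dominates the $L^1$ norm under any probability weight. No result of that paper is used below.

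### 2.3. Choice of the smoothed step

Let $B(z)=(z-1)/(z+1)$. Put $u_0(x,z)=1$ for $x\le0$ and $u_0(x,z)=B(z)$ for $x>0$. The function
$$
H(z)=\mathsf E\prod_{j=1}^du_0(X_j,z)
$$
is bounded and holomorphic on $\operatorname{Re}z>0$, and $H(1)=F(\mathbf 0)$.

For large $|z|$ the jump of $u_0$ is small, which keeps the variance of a product over many coordinates under control. The next lemma removes the jump when $|z|\ge1/\theta$, while changing the function by only $\theta^2$ near $z=1$. Set $p=20A^2$.

**Lemma 2.2** (Analytic smoothing of a step). *For $0<\theta\le\theta_0(A)$ there is a Borel function $u_\theta(x,z)$, holomorphic in $z$ on $\operatorname{Re}z>0$, with the following properties for $\operatorname{Re}z\ge1/2$. The constants depend only on $A$.*

**(K1)** *$|u_\theta|\le1$, and $u_\theta=u_0$ for $|x|\ge2$.*

**(K2)** *$|u_\theta-u_0|\le C\theta^2|z|\,|x|^{-1/(2A)}$.*

**(K3)** *$\big|\int x^i(u_\theta-u_0)\,dx\big|\le C\theta^{p/2}|z|^{p+1}$ for $0\le i\le A$.*

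**(K4)** *If $|z|\ge1/\theta$, then $u_\theta(\cdot,z)\in C^A(\mathbb R)$. Its derivatives of orders $1,\dots,A$ are continuous in $z$ and bounded by $C\theta$.*

The construction uses rational functions with positive real part. It was suggested by variable-time quantum search (Ambainis, 2010) and the electric-network view of quantum walks (Belovs, 2013), but needs no result from that literature.

## 3. The deconvolution estimator

We first invert the noise in one coordinate.

**Lemma 3.1** (Unbiased estimation of a step). *Let $u\in C^A(\mathbb R;\mathbb C)$ be constant on $(-\infty,-2]$ and on $[2,\infty)$, with derivatives of orders $1,\dots,A$ bounded by $\theta$. For $0<h\le1$ there is a function $\mathcal D_{j,h}u$, linear in $u$, such that for every $x$,*
$$
\mathsf E\,\mathcal D_{j,h}u(x+\varepsilon_j)=u(x/h),\qquad \operatorname{Var}\mathcal D_{j,h}u(x+\varepsilon_j)\le C(A)\,\theta^2h^{-b_j}.
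$$

For $a=1,2$, define the sets of bandwidth vectors
$$
\mathcal G_a=\Big\{\mathbf h\in\{2^{-i}:i\ge0\}^d:\ \max_jh_j\le2k^{-1/(2A)},\ \ \sum_jh_j^{-b_j}\le ak^3\Big\}.
$$
Let $\mathbf h\in\mathcal G_2$, and let $\lambda=\lambda(A)\ge1$ be a large constant. For $0\le l\le l_*=\lceil2\log_2\log k\rceil$, put
$$
\theta_l=2^{l+3}/k,\qquad h_{j,l}=\lambda4^{Al}h_j .
$$
For large $n$ we have $\theta_l\le k^{-1/2}\le\theta_0$ and $h_{j,l}\le1$. Define
$$
U_l(\mathbf y,z)=\prod_{j=1}^d\mathcal D_{j,h_{j,l}}[u_{\theta_l}(\cdot,z)](y_j),\qquad \operatorname{Re}z\ge1/\theta_l,
$$
and the continuation operator, of the type introduced by Carleman (1926),
$$
I_l[\Phi]=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=1/\theta_l}\Phi(z)\,\frac{e^{2^l(z-1)}}{z^{p+2}(z-1)}\,dz .
$$
Our score function is
$$
U_{\mathbf h}(\mathbf y)=\operatorname{Re}\Big\{\sum_{l<l_*}I_l\big[U_l(\mathbf y,\cdot)-U_{l+1}(\mathbf y,\cdot)\big]+I_{l_*}\big[U_{l_*}(\mathbf y,\cdot)\big]\Big\}. \tag{3}
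$$
The telescoping over $l$ prevents a logarithmic loss in the rate.

Any score $U$ yields an estimator $\widehat F_U$ as follows. The first half of the sample defines the grid $\Gamma=\prod_j\Gamma_j$, where
$$
\Gamma_j=\{Y_{i,j}+sn^{-A}:\ i\le n/2,\ s\in\mathbb Z,\ |s|\le2An^A\}.
$$
Split the second half into $\lceil8(A+4)dk\rceil$ blocks of equal size, discarding any remainder. For $\mathbf x\in\Gamma$, let $\widehat F_U(\mathbf x)$ be the median of the block averages of $U(\mathbf Y_i-\mathbf x)$, truncated to $[0,1]$. At any other $\mathbf x$, use the value at the largest grid point below $\mathbf x$, or $0$ if there is none. If $d>\sqrt{n/k}$, put $\widehat F_U=0$.

Write $\operatorname{Bias}(U)=\sup_{\mathbf x}|\mathsf EU(\mathbf Y-\mathbf x)-F(\mathbf x)|$ and $V(U)=\sup_{\mathbf x}\mathsf EU(\mathbf x+\boldsymbol\varepsilon)^2$.

**Lemma 3.2** (Uniform error). *Consider at most $n^d$ scores, all with $V(U)\le v$, where $v\ge1$. For every law in $\mathcal H^d(\boldsymbol\alpha,L)$, with probability at least $1-2/n$, all of them satisfy*
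$$
\|\widehat F_U-F\|_\infty\le\operatorname{Bias}(U)+Cd\sqrt{vk/n}.
$$

If a proper distribution function is wanted, one can project approximately in the supremum norm. This at most doubles the error, up to an arbitrarily small term.

## 4. Risk upper bounds

**Proposition 4.1** (Bias and variance of the score). *For $\mathbf h\in\mathcal G_2$ and every law in $\mathcal H^d(\boldsymbol\alpha,L)$,*
$$
V(U_{\mathbf h})\le n^{2/3},\qquad \operatorname{Bias}(U_{\mathbf h})\le C\mathcal B(\mathbf h),\quad\text{where}\quad\mathcal B(\mathbf h)=\frac1{k^2}\sum_{j=1}^dh_j^{\alpha_j}.
$$

The bias is thus smaller than the usual kernel bound by a factor $\log^2n$. Balancing it against the constraint that defines $\mathcal G_1$ leads to the number $\rho=\rho_{n,d}>0$ defined by
$$
\sum_{j=1}^d\Big(\frac k\rho\Big)^{\gamma_j}=k^3. \tag{4}
$$
Two further quantities describe smaller dimensions:
$$
\kappa=\frac kd+\Big(\frac{k^2}d\Big)^{1/3}+\log k,\qquad
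\psi=n^{-\frac12\left[1+\sum_j(\beta_j-1/2)/\alpha_j\right]^{-1}}.
$$
The rate $\psi$ has the harmonic-mean form of Scricciolo (2026). Here $\alpha_j$ replaces $\alpha_j+1$, because $\alpha_j$ is the regularity of $F$ in the supremum norm.

**Theorem 4.2** (Upper bounds). *Assume (E1) and (E2).*

*(a) For all $d$, $R_{n,d}\le C\min\{1,\rho\}$.*

*(b) For $d\le k^2$, $R_{n,d}\le e^{-c\kappa}$.*

*(c) For all $d$, $R_{n,d}\le C^d\sqrt k\,\psi$.*

Part (a) uses the score (3). Parts (b) and (c) use simpler scores, given in Section S2.

## 5. Minimax optimality

**Theorem 5.1** (Lower bounds). *Assume (E1)–(E3).*

*(a) If $\rho\ge k^{-\min_j\alpha_j/b_j}$, then $R_{n,d}\ge c\min\{1,\rho\}$.*

*(b) For $d\le k^2$, $R_{n,d}\ge e^{-C\kappa}$.*

*(c) For all $d$, $R_{n,d}\ge c^d\psi$.*

*These bounds already hold for estimating the single number $F(\mathbf 0)$ over compactly supported densities in $\mathcal N_1^d(\boldsymbol\alpha,L)$.*

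In (a) and (b), the test laws are mixtures of products. One latent parameter moves a little mass across the origin in all coordinates at once. The two mixing laws have matching moments, as in Lepski, Nemirovski and Spokoiny (1999).

## 6. The structure of the rate

Throughout this section (E1)–(E3) hold. The dimension, the regularities and the error laws may all depend on $n$.

**Corollary 6.1** (Consistency threshold). *$R_{n,d}\to0$ if and only if (1) holds.*

*Proof.* The sum in (1) is $\Sigma=\sum_jk^{\gamma_j-3}$, and $(1+A^2)^{-1}\le\gamma_j\le1$. Hence (4) gives
$$
\min\{1,\Sigma\}^{1+A^2}\le\min\{1,\rho\}\le\min\{1,\Sigma\}.
$$
If $\Sigma\to0$, apply Theorem 4.2(a). Otherwise $\rho$ is bounded below along a subsequence, and Theorem 5.1(a) applies along it. ∎

**Corollary 6.2** (Range of the harmonic-mean rate). *For $d\le\log^2n$ we have $\log(1/R_{n,d})\asymp\kappa$. The ratio $\log R_{n,d}/\log\psi$ tends to $1$ if $d=o(\sqrt{\log n})$. It tends to infinity if $d/\sqrt{\log n}\to\infty$ and $d\le\log^2n$.*

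*Proof.* The first claim is part (b) of the two theorems. Next, $\log(1/\psi)\asymp k/d$, and part (c) gives $|\log(R_{n,d}/\psi)|\le Cd+\log k$. Finally, $\kappa d/k\ge(d^2/k)^{1/3}$. ∎

### 6.1. The isotropic case

Let $\alpha_j=\alpha$ and $b_j=b=2\beta-1$. Then $\rho=(d/k^2)(d/k^3)^{\alpha/b}$, and the condition in Theorem 5.1(a) is exactly $d\ge k^2$. The results therefore cover every dimension.

| Dimension | Minimax risk |
|---|---|
| $d\le\sqrt{\log n}$ | $\log(1/R_{n,d})\asymp(\log n)/d$ |
| $\sqrt{\log n}\le d\le\log^2n$ | $\log(1/R_{n,d})\asymp(\log^2n/d)^{1/3}+\log\log n$ |
| $d\ge\log^2n$ | $R_{n,d}\asymp\min\Big\{1,\ \dfrac d{\log^2n}\Big(\dfrac d{\log^3n}\Big)^{\alpha/b}\Big\}$ |

In particular, the sample size needed for a fixed small accuracy is
$$
n=\exp\Big\{\Theta\big(d^{(\alpha+b)/(3\alpha+2b)}\big)\Big\}.
$$
The exponent of $d$ lies strictly between $1/3$ and $1/2$. The value $1/3$ of binary population recovery is its limit for very smooth signals, and $1/2$ is its limit for very smooth noise.

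### 6.2. Example

For Laplace errors and signals with bounded marginal densities, $\alpha=1$ and $b=3$. Then
$$
R_{n,d}\asymp\min\{1,\ d^{4/3}/\log^3n\}\qquad(d\ge\log^2n).
$$
Consistency holds exactly when $d=o((\log n)^{9/4})$. A fixed small accuracy requires $\exp\{\Theta(d^{4/9})\}$ observations.

## 7. Adaptive deconvolution

The scores $U_{\mathbf h}$ do not involve $\boldsymbol\alpha$ or $L$. We select $\mathbf h$ by pairwise comparisons, in the spirit of Goldenshluger and Lepski (2011). No penalty is needed, because $\mathbf h,\mathbf h'\in\mathcal G_1$ implies that their componentwise minimum $\mathbf h\wedge\mathbf h'$ lies in $\mathcal G_2$. Writing $\widehat F_{\mathbf h}=\widehat F_{U_{\mathbf h}}$, let
$$
D(\mathbf h)=\max_{\mathbf h'\in\mathcal G_1}\|\widehat F_{\mathbf h}-\widehat F_{\mathbf h\wedge\mathbf h'}\|_\infty,\qquad \hat{\mathbf h}\in\operatorname*{arg\,min}_{\mathbf h\in\mathcal G_1}D(\mathbf h).
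$$
Put $\check F=\widehat F_{\hat{\mathbf h}}$, or $\check F=0$ if $\mathcal G_1$ is empty.

**Theorem 7.1** (Adaptation). *Assume (E1) and (E2). For every $\boldsymbol\alpha\in[1/A,A]^d$ and $L\ge1$,*
$$
\sup_{\mathcal H^d(\boldsymbol\alpha,L)}\mathsf E\|\check F-F\|_\infty\le C\min\{1,\rho\}.
$$

Under (E1)–(E3), one estimator is therefore consistent on every class of this scale on which consistency is possible.

## 8. Comparison with the 1-Wasserstein distance

Scricciolo (2026) asks whether distribution function and $W_1$ deconvolution are equally hard for general signals. In growing dimension, and with the Kolmogorov loss, they are not.

Take two translates of a wide smooth bump whose supports are at distance one. All mixtures of their $2^d$ products lie in $\mathcal N_1^d$. The $W_1$ distance between two such mixtures is at least the total variation distance between their weights. A law on $2^d\ge n$ points cannot be estimated consistently in total variation. So $W_1$ estimation fails for $d\ge\log_2n$, even without noise, whereas $F$ can still be deconvolved at $d=\log^2n$.

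Some questions remain open. For $d<\log^2n$ we determine the logarithm of the risk, and not the risk itself, up to constants. In the anisotropic case, the match up to constant factors requires the condition in Theorem 5.1(a). Our assumptions exclude unbounded error densities, and the lower bounds exclude errors that are bounded above.

---

# Supplement

## S1. Proofs for the construction of the estimator

### Proof of Lemma 2.2

Let $\Lambda(w)=1-\{1-(1+w)^{-p}\}^p$. For $\operatorname{Re}w\ge0$,
$$
|\Lambda(w)|\le C|1+w|^{-p},\qquad |1-\Lambda(w)|\le C\min\{1,|w|\}^p. \tag{S1}
$$

*Step 1: removing the pole of $1/\zeta$.* For $\operatorname{Re}\zeta>0$ and $0<\delta\le1$, put
$$
E_\delta(\zeta)=\frac1\zeta-\frac\zeta{(\zeta+\delta^4)^2}=\frac{\delta^4(2\zeta+\delta^4)}{\zeta(\zeta+\delta^4)^2},
$$
so that $|E_\delta(\zeta)|\le2\delta^4|\zeta|^{-2}$. Define
$$
S_\delta(\zeta)=\frac1\zeta-E_\delta(\zeta)\Lambda(\zeta/\delta)=\frac\zeta{(\zeta+\delta^4)^2}+E_\delta(\zeta)\{1-\Lambda(\zeta/\delta)\}.
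$$
In the last expression, the first term has positive real part, since its reciprocal is $\zeta+2\delta^4+\delta^8/\zeta$. By (S1), the second term has modulus at most
$$
C\delta^4|\zeta|^{-2}\min\{1,|\zeta|/\delta\}^4\le C\min\{1,|\zeta|^2\}.
$$
On the other hand,
$$
\operatorname{Re}\frac\zeta{1+\zeta}\ge\frac{|\zeta|^2}{|1+\zeta|^2}\ge\frac14\min\{1,|\zeta|^2\}.
$$
Thus, with $J(\zeta)=C_0\zeta/(1+\zeta)$ and $C_0$ large,
$$
\operatorname{Re}(S_\delta+J)\ge0,\qquad |S_\delta+J|\le C|\zeta|\delta^{-8}. \tag{S2}
$$

*Step 2: dependence on $x$.* Take $\chi\in C_c^\infty((-1,1))$ with $0\le\chi\le1$ and $\chi=1$ near $0$. With $\delta(x)=|x|^{1/(16A)}$, set
$$
v(x,\zeta)=\begin{cases}0,&x\le-1,\\ \chi(x)\{S_{\delta(x)}(\zeta)+J(\zeta)\},&-1<x<0,\\ 1/\zeta+\chi(x)J(\zeta),&x\ge0.\end{cases}
$$
By (S2), $\operatorname{Re}v\ge0$ and
$$
|v(x,\zeta)-\mathbf 1\{x>0\}/\zeta|\le C|\zeta|\,|x|^{-1/(2A)}\mathbf 1\{|x|<1\}. \tag{S3}
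$$

Now let $|\zeta|\ge1$ and $y=1/\zeta$. We have $E_\delta=y-y(1+\delta^4y)^{-2}$ and $(1+\zeta/\delta)^{-1}=\delta y/(1+\delta y)$. Hence
$$
S_\delta(\zeta)-1/\zeta=\delta^p\,\Phi(\delta,y),
$$
where $\Phi$ is rational with no pole on the compact set $\{0\le\delta\le1,\ |y|\le1,\ \operatorname{Re}y\ge0\}$. The $i$th derivative of $S_{\delta(x)}(\zeta)-1/\zeta$ in $x$ is therefore $O(|x|^{5A/4-i})$, uniformly in $\zeta$. It follows that $v(\cdot,\zeta)\in C^A(\mathbb R)$, with uniformly bounded derivatives.

*Step 3: passage to the unit disc.* Define
$$
\bar u(x,z)=\frac{1-\theta v(x,\theta z)}{1+\theta v(x,\theta z)}.
$$
The map $w\mapsto(1-w)/(1+w)$ sends the closed right half-plane into the closed unit disc and is $2$-Lipschitz there. It sends $0$ to $1$ and $1/z$ to $B(z)$. By (S3) and Step 2, $\bar u$ satisfies (K1), (K2) and (K4). Also, $\bar u=u_0$ for $|x|\ge1$.

*Step 4: correcting the moments.* Let $\mu_i(z)=\int x^i(\bar u-u_0)\,dx$. These functions are holomorphic and satisfy $|\mu_i(z)|\le C\theta^2|z|$. Choose $\phi_0,\dots,\phi_A\in C_c^\infty((1,2))$ with $\int x^{i'}\phi_i=\mathbf 1\{i=i'\}$ for $0\le i,i'\le A$. Set
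$$
u_\theta(x,z)=\bar u(x,z)-\Lambda(\sqrt\theta z)\sum_{i=0}^A\mu_i(z)\phi_i(x).
$$
The moments of $u_\theta-u_0$ are $\mu_i(z)\{1-\Lambda(\sqrt\theta z)\}$, so (S1) gives (K3).

The correction and its first $A$ derivatives in $x$ are bounded by
$$
C\theta^2|z|\min\{1,|\sqrt\theta z|^{-3}\}=C\min\{\theta^2|z|,\ \sqrt\theta\,|z|^{-2}\}.
$$
Thus (K2) and (K4) are preserved. On the support of the correction, $\bar u=B(z)$. For $\operatorname{Re}z\ge1/2$,
$$
1-|B(z)|\ge\frac{1-|B(z)|^2}2=\frac{2\operatorname{Re}z}{|z+1|^2}\ge\frac1{9|z|^2}.
$$
So (K1) is also preserved if $\theta_0$ is small. ∎

### Proof of Lemma 3.1

Drop the index $j$. Let $u_h=u(\cdot/h)$ and $Kf(x)=\mathsf Ef(x+\varepsilon)$. By (E1), $u_h-Ku_h$ is bounded and integrable. Its Fourier transform is $\widehat{u'}(ht)\{1-\varphi(-t)\}/(-\mathrm it)$. Define $\xi$ by dividing this transform by $\varphi(-t)$. Conditions (E1) and (E2) give
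$$
\|\xi\|_2^2\le C\int|\widehat{u'}(ht)|^2(1+|t|)^{b-1}\,dt\le C\theta^2h^{-b}.
$$
For $|t|\le1/h$ we used $|\widehat{u'}|\le4\theta$ and $b\ge1/A$. For $|t|>1/h$ we used $b-1\le2A-2$ and $\|u^{(A)}\|_2\le2\theta$.

Put $\mathcal D_hu=u_h+\xi$. Then $K\xi=u_h-Ku_h$ almost everywhere. The identity holds everywhere, because $g\in L^2$ makes both sides continuous. This proves unbiasedness. The variance bound follows from $\mathsf E|\xi(x+\varepsilon)|^2\le A\|\xi\|_2^2$ and the fact that $u$ oscillates by at most $4\theta$. ∎

When $u=u_\theta(\cdot,z)$, the map $z\mapsto\xi$ is continuous into $L^2$. We use a version that is jointly measurable in $(y,z)$.

### Proof of Lemma 3.2

We may assume $d\le\sqrt{n/k}$, since otherwise the bound is trivial.

For each $j$, split $\mathbb R$ into $\lceil\sqrt n\rceil$ intervals of equal $X_j$-probability. Since $\mathsf P(|\varepsilon_j|\le2A)\ge1/2$, the following holds outside an event of probability $d\lceil\sqrt n\rceil e^{-c\sqrt n}\le1/n$: every such interval contains some $X_{i,j}$ with $i\le n/2$ and $|\varepsilon_{i,j}|\le2A$. Each of these points is within $n^{-A}$ of $\Gamma_j$. By (2), every component of $\mathbb R\setminus\Gamma_j$ then has $X_j$-probability at most $Cn^{-1/2}$. Passing from the grid to $\mathbb R^d$ thus costs at most $Cdn^{-1/2}$.

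Now condition on the first half of the sample, and let $M$ be the number of blocks. By Chebyshev's inequality, a block average deviates from its mean by more than $4\sqrt{vM/n}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-M/8}\le n^{-(A+4)d}$. There are at most $n^{(A+3)d}$ pairs of a score and a grid point. A union bound completes the proof. ∎

## S2. Proofs of the upper bounds

The class $\mathcal H^d$ is translation invariant, so it suffices to bound biases at $\mathbf x=\mathbf 0$.

### Proof of Proposition 4.1

*Variance.* By independence of the error coordinates, (K1), (K4) and Lemma 3.1, we have for $\operatorname{Re}z\ge1/\theta_l$
$$
\mathsf E|U_l(\mathbf x+\boldsymbol\varepsilon,z)|^2\le\prod_j\big(1+C\theta_l^2h_{j,l}^{-b_j}\big)\le\exp(C\lambda^{-1/A}k)\le n^{1/4}.
$$
The middle inequality uses $h_{j,l}^{-b_j}\le\lambda^{-1/A}4^{-l}h_j^{-b_j}$, and the last one fixes $\lambda$. The measure that defines $I_l$ has total variation at most $C\exp(2^l/\theta_l)=Cn^{1/8}$. Minkowski's inequality gives $V(U_{\mathbf h})^{1/2}\le C(l_*+1)n^{1/4}\le n^{1/3}$.

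*Smoothing error.* For $\operatorname{Re}z\ge1/2$, let
$$
H_l(z)=\mathsf E\prod_ju_{\theta_l}(X_j/h_{j,l},z).
$$
This function is continuous, bounded by $1$, and holomorphic in the interior. It equals $\mathsf EU_l(\mathbf Y,z)$ wherever $U_l$ is defined.

Replace the factors by $u_0$ one at a time. By (K1), this gives
$$
H_l(z)-H(z)=\sum_j\mathsf E\big[\Xi_j(\mathbf X_{-j})\,(u_{\theta_l}-u_0)(X_j/h_{j,l},z)\big],\qquad|\Xi_j|\le1.
$$
Consider the $j$th term, and write $h=h_{j,l}$.

If $\alpha_j\le1$, then $\mathsf P(|X_j|\le t)\le Ct^{\alpha_j}$. Sum (K2) over dyadic shells, using $\alpha_j\ge1/A$. This bounds the term by $C\theta_l^2|z|h^{\alpha_j}$.

If $\alpha_j>1$, split $\Xi_j$ into four $[0,1]$-valued parts. For each part, the function $G$ of Definition 2.1 satisfies $G'(t)=Q(t)+O(|t|^{\alpha_j-1})$, where $Q$ is a polynomial of degree at most $A$ with bounded coefficients. Apply (K3) to $Q$ and (K2) to the remainder. This bounds the term by $C\theta_l^{p/2}|z|^{p+1}+C\theta_l^2|z|h^{\alpha_j}$.

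Since $\mathbf h\in\mathcal G_2$, we have $d\le2k^3$ and $h_1\ge(2k^3)^{-A}$. Hence
$$
\mathcal B(\mathbf h)\ge ck^{-2-3A^2}, \tag{S4}
$$
and $d\theta_l^{p/2}\le2k^{3-5A^2}\le C\mathcal B(\mathbf h)$. Summing over $j$, we obtain
$$
|H_l(z)-H(z)|\le C\,4^{(1+A^2)l}\,\mathcal B(\mathbf h)\,|z|^{p+1},\qquad\operatorname{Re}z\ge1/2. \tag{S5}
$$

*Continuation error.* Let $\Phi$ be bounded and continuous on $\operatorname{Re}z\ge1/2$, and holomorphic in the interior. Move the contour of $I_l$ to the line $\operatorname{Re}z=1/2$, crossing the simple pole at $1$. This gives
$$
|I_l[\Phi]-\Phi(1)|\le Ce^{-2^{l-1}}\sup_{\operatorname{Re}z=1/2}\frac{|\Phi(z)|}{|z|^{p+1}}.
$$
Apply this to $H_l-H_{l+1}$ for $l<l_*$, and to $H_{l_*}$. The values of these functions at $1$ add up to $H_0(1)$. By Fubini's theorem, (3) and (S5),
$$
|\mathsf EU_{\mathbf h}(\mathbf Y)-F(\mathbf 0)|\le|H_0(1)-H(1)|+C\mathcal B(\mathbf h)\sum_{l\ge0}4^{(1+A^2)l}e^{-2^{l-1}}+Ce^{-(\log k)^2/2}.
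$$
The series converges. By (S4) and (S5), the right side is at most $C\mathcal B(\mathbf h)$. ∎

### Proof of Theorem 4.2

**(a)** Assume $\rho\le1$, the other case being trivial. By (4), the numbers $\bar h_j=(\rho/k)^{1/(\alpha_j+b_j)}$ satisfy
$$
\bar h_j\le k^{-1/(2A)},\qquad\sum_j\bar h_j^{-b_j}=k^3,\qquad\sum_j\bar h_j^{\alpha_j}=\rho k^2 .
$$
Rounding them up to powers of two gives $\mathbf h^*\in\mathcal G_1$ with $\mathcal B(\mathbf h^*)\le2^A\rho$.

The set $\mathcal G_2$ has at most $(C\log k)^d\le n^d$ elements. Combine Lemma 3.2 with Proposition 4.1, and use (S4) to absorb the stochastic term, which is $O(k^4n^{-1/6})$. With probability at least $1-2/n$,
$$
\|\widehat F_{\mathbf h}-F\|_\infty\le C\mathcal B(\mathbf h)\qquad\text{for all }\mathbf h\in\mathcal G_2. \tag{S6}
$$
Take $\mathbf h=\mathbf h^*$. The exceptional event contributes at most $2/n\le C\rho$, again by (S4).

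**(b)** Let $t=\lfloor c_0\max\{k/d,(k^2/d)^{1/3}\}\rfloor$, with $c_0\le1$ to be chosen. Since $d\le k^2$, equation (4) gives $\rho\le k^{-1/A^2}$. So part (a) suffices if $t<\log k$, and we assume $t\ge\log k$.

There is a polynomial $P$ of degree $r\le\min\{d,C\sqrt{dt}\}$ with
$$
P(0)=1,\qquad|P(i)|\le e^{-t}\quad(i=1,\dots,d).
$$
This bound is due to Buhrman et al. (1999). We recall a construction, following Sherstov (2018). Degree $d$ is achieved by $\prod_{i\le d}(1-x/i)$. For $t<d$, let $T_q$ denote the Chebyshev polynomials and take
$$
P(x)=\frac{T_q(1+(t-x)/d)}{T_q(1+t/d)}\prod_{i=1}^tT_{q_i}\Big(1-\frac xi\Big(1-\cos\frac\pi{2q_i}\Big)\Big),\qquad q_i=\lceil\sqrt{d/i}\,\rceil .
$$
The $i$th factor of the product vanishes at $i$ and is bounded by $1$ on $[0,d]$. The first factor is bounded by $e^{-t}$ on $[t,d]$ when $q=\lceil C\sqrt{dt}\rceil$.

Write $P(x)=\sum_{i\le r}a_i\binom xi$. The $a_i$ are finite differences of $P$ at $0$, so $|a_i|\le2^i$. Let $u$ be a fixed smooth nondecreasing function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With $h=e^{-3At}$, put
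$$
U(\mathbf y)=\sum_{i\le r}a_i\,e_i\big(\mathcal D_{1,h}u(y_1),\dots,\mathcal D_{d,h}u(y_d)\big).
$$
Then $\mathsf EU(\mathbf Y)=\mathsf EP(N)$, where, given $\mathbf X$, $N$ is a sum of independent Bernoulli variables with means $u(X_j/h)$. By (2) and $d\le e^{2t}$,
$$
\operatorname{Bias}(U)\le e^{-t}+Cdh^{1/A}\le Ce^{-t}.
$$
By Lemma 3.1, $V(U)^{1/2}\le\sum_{i\le r}(Cdh^{-A/2})^i\le e^{Crt}$. Also $rt\le C\min\{dt,d^{1/2}t^{3/2}\}\le Cc_0k$. For small $c_0$ we get $V(U)\le\sqrt n$. Lemma 3.2 then gives $R_{n,d}\le Ce^{-t}+Ck^3n^{-1/4}\le e^{-c\kappa}$.

**(c)** Let $K\in C_c^\infty((-1,1))$ have integral one and vanishing moments of orders $1,\dots,A$. Put $u(x)=\int_x^\infty K$, $h_j=\psi^{1/\alpha_j}$ and $U(\mathbf y)=\prod_j\mathcal D_{j,h_j}u(y_j)$. For $G$ as in Definition 2.1, Taylor's formula gives
$$
\Big|\int u(t/h_j)\,dG(t)-G(0)\Big|=\Big|\int K(s)\{G(h_js)-G(0)\}\,ds\Big|\le C\psi .
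$$
Replacing factors one at a time yields $\operatorname{Bias}(U)\le C^d\psi$. By Lemma 3.1, $V(U)\le C^d\prod_jh_j^{-b_j}=C^dn\psi^2$. Apply Lemma 3.2. ∎

## S3. Proofs of the lower bounds

In this section $f_h=h^{-1}f(\cdot/h)$.

Fix a smooth probability density $\omega$ that is positive exactly on $(-1,0)$. Fix $\sigma\in C_c^\infty((-1,1))$ such that
$$
\omega+\sigma\ge0,\qquad\int x^i\sigma=0\quad(0\le i\le A),\qquad c_\sigma:=\int_0^\infty\sigma\in(0,1].
$$
To construct $\sigma$, take a nonnegative bump in $(0,1)$, subtract a smooth function supported in $[-3/4,-1/4]$ with the same moments, and multiply by a small constant.

For a univariate function $f$, let $[f]_j$ be the largest of the quantities $\|f^{(i)}\|_1$, $1\le i\le m_j$, and
$$
\sup_{\delta\ne0}|\delta|^{m_j-\alpha_j}\|f^{(m_j)}(\cdot+\delta)-f^{(m_j)}\|_1 .
$$
Let $f_*=\omega_{D_0}$, where the constant $D_0\ge2A+5$ is so large that $[f_*]_j\le1/2$ for all $j$. For $h\le1$ we have $[\omega_h]_j+[\sigma_h]_j\le Ch^{-\alpha_j}$.

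**Lemma S3.1** (One coordinate). *For $h\le1$, with the convention $0/0=0$,*
$$
\int\frac{(\sigma_h*g_j)^2}{f_**g_j}\le Ch^{b_j}.
$$

*Proof.* By (E3), $g_j\ge c$ on $[A+2,A+3]$. Hence $f_**g_j\ge c$ on $[-A-1,A+1]$. By Plancherel's theorem and (E2), this interval contributes at most
$$
C\int|\hat\sigma(ht)|^2|t|^{-2\beta_j}\,dt\le Ch^{b_j},
$$
where we used $\hat\sigma(t)=O(|t|^{A+1})$ at the origin.

For $|y|>A+1$, (E3) gives $g_j(y-x)\asymp g_j(y)$ for $|x|\le1$. Thus $f_**g_j(y)\ge cg_j(y)$. Taylor's formula and the vanishing moments give $|\sigma_h*g_j(y)|\le Ch^{\lceil\beta_j\rceil}g_j(y)$. This region contributes at most $Ch^{2\beta_j}\le Ch^{b_j}$. ∎

Let $\mathcal E_r(\Psi)$ be the distance in $C[0,1]$ from $\Psi$ to the polynomials of degree less than $r$.

**Lemma S3.2** (Mixtures of products). *There are constants $c_1\le1\le C_1$ with the following property. Let $r\ge1$ be an integer, $w,h_j\in(0,1]$ and $a_j\in[0,1/2]$. Suppose that*
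$$
wa_j\le c_1h_j^{\alpha_j}\ \text{ for all }j,\qquad S:=C_1\sum_ja_j^2h_j^{b_j}\le re^{-1-2k/r}. \tag{S7}
$$
*Then $R_{n,d}\ge w\,\mathcal E_r(\Psi)/2$, where $\Psi(s)=\prod_j(1-c_\sigma a_js)$.*

*Proof.* By the Hahn–Banach and Riesz theorems, there are probability measures $\nu_0,\nu_1$ on $[0,1]$ with the same moments of order less than $r$ and with $|\int\Psi\,d(\nu_0-\nu_1)|=2\mathcal E_r(\Psi)$. For $s\in[0,1]$ and $\iota=0,1$, define the densities
$$
f_{j,s}=(1-a_j)f_*+a_j(\omega+s\sigma)_{h_j},\qquad f^{(\iota)}=(1-w)f_*^{\otimes d}+w\int\bigotimes_jf_{j,s}\,\nu_\iota(ds).
$$
The Nikol'skii seminorms of $f^{(\iota)}$ in direction $j$ are at most $1/2+Cwa_jh_j^{-\alpha_j}$. For small $c_1$, both densities thus belong to $\mathcal N_1^d(\boldsymbol\alpha,L)$. Their distribution functions at $\mathbf 0$ equal $1-w+w\int\Psi\,d\nu_\iota$, so they differ by $2w\mathcal E_r(\Psi)$.

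Let $q_j=f_{j,0}*g_j\ge(f_**g_j)/2$ and $\eta_j=a_j(\sigma_{h_j}*g_j)/q_j$. Then $f_{j,s}*g_j=q_j(1+s\eta_j)$. Under $\bigotimes_jq_j$, the $\eta_j$ are independent and centred. By Lemma S3.1, $\sum_j\mathsf E\eta_j^2\le S$ if $C_1$ is large. In the expansion
$$
\prod_j(1+s\eta_j)=\sum_is^ie_i(\eta_1,\dots,\eta_d),
$$
the functions $e_i(\eta_1,\dots,\eta_d)$ are orthogonal, with squared norms at most $S^i/i!$. The terms with $i<r$ cancel between $\nu_0$ and $\nu_1$. Hence the squared $L^1$ distance between the two densities of $\mathbf Y$ is at most
$$
\sum_{i\ge r}\frac{S^i}{i!}\le\Big(\frac{eS}r\Big)^r\le n^{-2}.
$$
The two laws of the full sample are therefore within $1/2$ in total variation. By Le Cam's two-point inequality, the risk is at least a quarter of the separation. ∎

### Proof of Theorem 5.1

**(a)** Let $\epsilon=\min\{1,\rho\}$, and put
$$
\bar h_j=(\epsilon/k)^{1/(\alpha_j+b_j)},\qquad\bar a_j=\bar h_j^{-b_j}/k=\bar h_j^{\alpha_j}/\epsilon .
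$$
The hypothesis on $\rho$ gives $\bar a_j\le1$, and (4) gives $\sum_j\bar a_j\ge k^2$. Choose $0\le a_j\le\bar a_j/2$ with $\sum_ja_j=k^2/2$.

Then $\Psi(0)=1$, and $\Psi(s_0)\le1/e$ at $s_0=2/(c_\sigma k^2)$. Suppose that a polynomial $P$ of degree less than $r$ is within $1/8$ of $\Psi$ on $[0,1]$. Markov's inequality for polynomials gives
$$
\frac38\le|P(0)-P(s_0)|\le\frac94r^2s_0,
$$
so $r^2\ge c_\sigma k^2/12$. Consequently $\mathcal E_r(\Psi)\ge1/8$ for $r=\lfloor\sqrt{c_\sigma}\,k/4\rfloor$.

Take $h_j=\vartheta\bar h_j$ and $w=c_1\vartheta^A\epsilon$, with $0<\vartheta\le1$. The first condition in (S7) holds. Since $a_j\bar h_j^{b_j}\le1/k$, we have $S\le C_1\vartheta^{1/A}k$. As $r\asymp k$, the second condition holds for a small constant $\vartheta$. Lemma S3.2 gives $R_{n,d}\ge c\epsilon$.

**(c)** We prove this part next because (b) uses it. Let $h_j=\psi^{1/\alpha_j}$ and $w=c_2^d\psi$, with $c_2$ small. Put
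$$
f_\pm=(1-w)f_*^{\otimes d}+w\Big\{\bigotimes_j(\omega+\sigma/2)_{h_j}\pm\bigotimes_j(\sigma/2)_{h_j}\Big\}.
$$
Since $|\sigma|/2\le\omega+\sigma/2$, these are densities. Their Nikol'skii seminorms are at most $1/2+Cc_2^d\le1$. Their distribution functions at $\mathbf 0$ differ by $2w(c_\sigma/2)^d$. By Lemma S3.1, the $\chi^2$-divergence between the two laws of $\mathbf Y$ is at most
$$
8w^2C^d\prod_jh_j^{b_j}=\frac{8(Cc_2^2)^d}n\le\frac1{4n}.
$$
The two-point inequality gives $R_{n,d}\ge c^d\psi$.

**(b)** For $d\le\sqrt k$, part (c) gives $\log(1/R_{n,d})\le Cd+Ck/d\le C\kappa$.

Now let $\sqrt k\le d\le k^2$ and $t=(k^2/d)^{1/3}$, so that $1\le t\le d$ and $\sqrt{dt}=k/t$. Choose
$$
r=\lceil\sqrt{dt}/4\rceil,\qquad a_j=\tfrac12,\qquad h_j=h=(C_1d\,e^{9t})^{-A},\qquad w=c_1h^A .
$$
Then $r\le d/2$, $2k/r\le8t$ and $S\le e^{-9t}$, so (S7) holds. Moreover $w\ge e^{-C\kappa}$.

It remains to bound $\mathcal E_r(\Psi)$ from below, for $\Psi(s)=(1-c_\sigma s/2)^d$. The function $x\mapsto\Psi((1-\cos x)/2)$ is the characteristic function of a sum $Z$ of $d$ independent steps. Each step equals $+1$ or $-1$ with probability $q=c_\sigma/8$ each, and $0$ otherwise. The $r$th Fourier coefficient of this function is $\mathsf P(Z=r)$. For a polynomial in $\cos x$ of degree less than $r$, that coefficient vanishes. Hence $\mathcal E_r(\Psi)\ge\mathsf P(Z=r)$.

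The event $\{Z=r\}$ contains the event that exactly $\lfloor qd\rfloor$ steps are negative and $\lfloor qd\rfloor+r$ are positive. Given counts in $d$ trials with three outcomes have probability at least $(d+1)^{-3}e^{-d\,\mathrm{KL}}$, where $\mathrm{KL}$ is the divergence of the frequencies from the step law (Cover and Thomas, 2006, Theorem 11.1.4). Our counts differ from their means by at most $r+2$. Bounding $\mathrm{KL}$ by $\chi^2$ gives $d\,\mathrm{KL}\le Cr^2/d\le Ct$. Thus $\mathcal E_r(\Psi)\ge e^{-C\kappa}$, and Lemma S3.2 completes the proof. ∎

## S4. Proof for adaptive deconvolution

### Proof of Theorem 7.1

Assume $\rho\le1$, the other case being trivial. Take $\mathbf h^*\in\mathcal G_1$ from the proof of Theorem 4.2(a), and work on the event (S6).

For every $\mathbf h'\in\mathcal G_1$, we have $\mathbf h^*\wedge\mathbf h'\in\mathcal G_2$ and $\mathcal B(\mathbf h^*\wedge\mathbf h')\le\mathcal B(\mathbf h^*)\le C\rho$. Hence $\|\widehat F_{\mathbf h^*\wedge\mathbf h'}-F\|_\infty\le C\rho$ for all such $\mathbf h'$, and so $D(\mathbf h^*)\le C\rho$. Therefore
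$$
\|\check F-F\|_\infty\le D(\hat{\mathbf h})+\|\widehat F_{\hat{\mathbf h}\wedge\mathbf h^*}-F\|_\infty\le D(\mathbf h^*)+C\rho\le C\rho .
$$
The complement of (S6) contributes at most $2/n\le C\rho$ to the risk. ∎
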